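\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\def\Ex{\mathbb E}
\def\er{\mathbb R}
\def\Pr{\mathbb P}
\def\ve{\varepsilon}
\def\Cov{\mathrm{Cov}}
\def\Var{\mathrm{Var}}
\def\tr{\mathop{\mathrm{tr}}}
\def\HS{\mathrm{HS}}
\def\cala{{\mathcal A}}
\def\calc{{\mathcal C}}
\def\calf{{\mathcal F}}
\def\calg{{\mathcal G}}
\def\calw{{\mathcal W}}

\theoremstyle{definition}
\newtheorem*{xrem}{Remark}

\begin{document}

\title{Negative moments and lower deviations\\ of log-concave random vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that every norm of a symmetric log-concave vector $X$ has a Gaussian lower tail at the scale
of the weak second moment $\sigma$, and that
$(\Ex\|X\|^{-p})^{-1/p}\geq \Ex\|X\|-C\sqrt{p}\,\sigma$ for all $p\geq 1$.
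Without symmetry, a convex function with square integrable gradient has a Gaussian lower tail once
a single linear functional is subtracted. The proofs use the recent solutions of the
Kannan--Lov\'asz--Simonovits and slicing problems.
\end{abstract}

\section{Introduction}

Let $X$ be a random vector in a normed space $(\er^n,\|\ \|)$, with weak moments
\[
\sigma_p=\sup_{\|\varphi\|_*\leq 1}(\Ex|\varphi(X)|^p)^{1/p}.
\]
We ask how far below its mean $\|X\|$ can fall, and how to estimate the strong moments
$(\Ex\|X\|^{-p})^{-1/p}$ of negative order. For Gaussian vectors both questions are answered in terms of
$\Ex\|X\|$ and $\sigma_2$. We show that the same answers hold for all symmetric log-concave vectors.

Recall that $X$ is log-concave if, on the affine hull of its support, it has a density $e^{-V}$ with
$V$ convex and with values in $(-\infty,\infty]$. Lata{\l}a \cite{La} conjectured that such vectors satisfy
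\begin{equation}
\label{positive}
(\Ex\|X\|^p)^{1/p}\leq C_1\Ex\|X\|+C_2\sigma_p,\quad p\geq 1,
\end{equation}
and verified this for unconditional vectors in spaces with a bounded cotype constant. Zhang \cite{Zh}
has recently proved \eqref{positive} in general, with $C_1=1$. The weak moments in \eqref{positive} may
grow linearly in $p$. Our first theorem says that, for symmetric vectors, this growth has no effect
below the mean.

\begin{thm}
\label{main}
Let $X$ be a nonzero symmetric log-concave vector in $\er^n$ and let $\|\ \|$ be any norm. Put
$m=\Ex\|X\|$ and $\sigma=\sigma_2$. Then
\begin{align}
\label{deviation}
\Pr(\|X\|\leq m-t)&\leq \exp(-ct^2/\sigma^2) &&\mbox{for }t\geq 0,
\\
\label{smallball}
\Pr(\|X\|\leq \ve m)&\leq \ve^{cm^2/\sigma^2} &&\mbox{for }0<\ve\leq 1/2,
\\
\label{negative}
(\Ex\|X\|^{-p})^{-1/p}&\geq \Ex\|X\|-C\sqrt{p}\,\sigma &&\mbox{for }p\geq 1,
\end{align}
where $c,C>0$ are absolute constants.
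\end{thm}

The Euclidean norm of a standard Gaussian vector shows that the exponents in \eqref{deviation} and
\eqref{smallball} have the right order.

A general convex function of $X$ need not have a Gaussian lower tail, since a linear functional may have an
exponential one. Our second theorem shows that this is the only obstruction. Here $X$ is called
\emph{isotropic} if it has mean zero and identity covariance matrix.

\begin{thm}
\label{convex}
Let $X$ be an isotropic log-concave vector in $\er^n$ and let $F\colon\er^n\to\er$ be convex with
$\Ex|\nabla F(X)|^2<\infty$. Put $a=\Ex\nabla F(X)$. Then for all $s\geq 0$,
\[
\Ex\exp\Big(-s\big(F(X)-\Ex F(X)-\langle a,X\rangle\big)\Big)\leq
\exp\big(Cs^2\,\Ex|\nabla F(X)-a|^2\big).
\]
\end{thm}

Lata{\l}a and Wojtaszczyk \cite{LW} conjectured, in a strengthening of \eqref{positive}, that the
$L_p$-norm of $\|X\|-\Ex\|X\|$ is at most $C\sigma_p$. For centered log-concave vectors Theorem
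\ref{convex} bounds the negative part of this variable by $C\sqrt{p}\,\sigma_2+\sigma_p$, and by $C\sigma_p$
if the norm is Euclidean. We do not settle the conjecture: upper deviations are not treated here, and for
vectors with light tails $\sqrt{p}\,\sigma_2$ may be much larger than $\sigma_p$.

Section 2 reviews earlier work and states the results that we use. In Section 3 we prove
\eqref{deviation}, with central symmetry replaced by invariance under a group. Section 4 applies this to
the group of permutations of independent copies of $X$. This gives a transportation inequality, Theorem
\ref{convex}, and Gaussian isoperimetric and logarithmic Sobolev inequalities for centered convex sets and
centered log-concave functions. Estimates \eqref{smallball} and \eqref{negative} are proved in Section 5.

\subsection*{Notation}
We write $|\cdot|$ for the Euclidean norm, $B_2^n$ for its unit ball and $|\cdot|_{\HS}$ for the
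Hilbert--Schmidt norm. For a random variable $\xi$ we set $\|\xi\|_p=(\Ex|\xi|^p)^{1/p}$, and for a random
vector $W$ we set $\Var(W)=\Ex|W-\Ex W|^2$. The letters $G,G_0,G_1,\ldots$ denote standard Gaussian
vectors, independent of each other and of the vectors under consideration.

By $h$ we denote the differential entropy and by $H(\nu|\mu)$ the relative entropy. We use freely that
$H$ does not increase under taking marginals, that Gaussian laws maximize $h$ for a given covariance, and
the Gibbs inequality $\int f\,d\nu\leq H(\nu|\mu)+\log\int e^fd\mu$.

The letters $c,C$ stand for positive absolute constants that may change from line to line. The absolute
constants $K,L,M$ introduced below are fixed.

\section{Known results}

For Gaussian vectors \eqref{deviation} is the classical concentration inequality, and Theorem \ref{convex}
follows from Talagrand's transportation inequality \cite{Ta}. Paouris and Valettas \cite{PV} showed that in
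this case the gradient may even be replaced by the variance of $F$. The Gaussian case of \eqref{smallball}
is due to Lata{\l}a and Oleszkiewicz \cite{LO}, see also Klartag and Vershynin \cite{KV}. It rests on the
(B)-theorem of \cite{CFM}.

For general log-concave vectors and norms, Gu\'edon \cite{Gu} compared $(\Ex\|X\|^{-p})^{-1/p}$ with the mean
for $p<1$. Higher negative moments of Euclidean norms were studied by Paouris \cite{Pa}. Dafnis and Paouris
\cite{DP} showed that the optimal small ball estimate for the Euclidean norm of isotropic vectors is
equivalent to the slicing problem; it was proved directly by Bizeul \cite{Bi}. Brazitikos and Milman
\cite{BM} derived Euclidean small ball estimates from the thin shell theorem by means of Gaussian tilts.
Such tilts are also a main tool below. For subgaussian log-concave vectors, two-sided Gaussian concentration
follows from the logarithmic Sobolev inequality of \cite{OA}.

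We will use three theorems. The first is the solution of the Kannan--Lov\'asz--Simonovits conjecture.

\begin{thm}[{\cite[Theorem 1.1]{BKL}}]
\label{kls}
There is an absolute constant $K\geq 1$ such that for every log-concave vector $X$ with $\Cov(X)\leq\lambda I$
and every locally Lipschitz function $f$ with $\Ex f(X)^2<\infty$,
\[
\Var(f(X))\leq K\lambda\,\Ex|\nabla f(X)|^2.
\]
\end{thm}

The second is the solution of the slicing problem by Klartag and Lehec.

\begin{thm}[\cite{KL}]
\label{slicing}
There is an absolute constant $L\geq 1$ such that every log-concave density $f$ on $\er^k$ with covariance
matrix $\Sigma$ satisfies $\|f\|_\infty\leq L^k(\det\Sigma)^{-1/2}$.
\end{thm}

The third is Caffarelli's contraction theorem.

\begin{thm}[\cite{Ca}]
\label{caff}
If a probability measure on $\er^n$ has a log-concave density with respect to the standard Gaussian
measure, then it is the law of $T(G)$, where the Brenier map $T$ is a $1$-Lipschitz gradient of a convex
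function. In particular $0\leq\nabla T\leq I$ almost everywhere.
\end{thm}

\begin{xrem}
Theorem \ref{kls} gives the bound $Ce^{-ct/\sigma}$ in \eqref{deviation}, and the Poincar\'e inequality for
$X$ alone cannot give more. Indeed, let $X=RU$, where $U$ is uniform on $S^{n-1}$, $n\geq2$, and
$R=\sqrt{n}-\min\{\xi,\sqrt{n}/2\}$ with $\xi$ an independent standard exponential variable. Then $X$ is
symmetric and has Poincar\'e constant at most $4$, but $\Pr(|X|\leq\sqrt{n}-t)=e^{-t}$ for
$0\leq t\leq\sqrt{n}/2$.
\end{xrem}

We also need the known fact that, under a Poincar\'e inequality, a noisy observation of $X$ leaves a fixed
part of any variance unexplained (cf.\ \cite{Kl}).

\begin{lem}
\label{observe}
Let $X$ be isotropic and log-concave and let $\kappa=1/(1+K)$. If $\Ex f(X)^2<\infty$, then
$\Ex\,\Var(f(X)\,|\,X+G)\geq\kappa\,\Var(f(X))$.
\end{lem}

\begin{proof}
For bounded $u$ put $Pu(x)=\Ex u(x+G)$. Since $\nabla Pu(x)=\Ex[u(x+G)G]$, we have
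$|\nabla Pu(x)|^2\leq\Var(u(x+G))$. By Theorem \ref{kls},
\[
\Var(Pu(X))\leq K\big(\Var(u(X+G))-\Var(Pu(X))\big).
\]
So on functions of mean zero the squared norm of $P$ is at most $1-\kappa$. The same is true for its
adjoint $f\mapsto\Ex(f(X)|X+G)$.
\end{proof}

\section{Symmetric case}

In this section $\mu$ is an isotropic log-concave measure on $\er^n$. We fix a finite group $\calg$ of
orthogonal maps whose only common fixed vector is $0$, and \emph{invariant} means invariant under $\calg$.
Every orbit of $\calg$ has average $0$. Hence invariant log-concave measures are centered, invariant convex
functions attain their minimum at $0$, and invariant log-concave functions attain their maximum at $0$.

\begin{thm}
\label{invariant}
Suppose that $\mu$ is invariant and that $F$ is an invariant, convex, $1$-Lipschitz function with
$\int F\,d\mu=0$. Then
\[
\int e^{-sF}d\mu\leq e^{Cs^2}\quad\mbox{for all }s\geq 0.
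\]
\end{thm}

One would like to apply Theorem \ref{kls} to the log-concave measures proportional to $e^{-sF}\mu$, but
their covariance matrices may be large. We will show that a Gaussian factor restores a bounded covariance at
the price of only half of the entropy. The first step is a bound on the spectrum, which does not use
invariance. Put $M=5^{5/2}\cdot 2\pi eL^2$ and $\log_+=\max\{\log,0\}$.

\begin{lem}
\label{spectrum}
Let $\nu$ be log-concave with $H=H(\nu|\mu)<\infty$ and let $\lambda_1,\ldots,\lambda_n$ be the eigenvalues
of its covariance matrix. Then
\[
\sum_j\log_+\frac{\lambda_j}{M}\leq\frac{H}{2}
\qquad\mbox{and}\qquad
\sum_j\log_+\frac{1}{M\lambda_j}\leq 2H.
\]
\end{lem}

\begin{proof}
Fix a set $J$ of $k\geq1$ indices. Let $f$ and $g$ be the marginal densities of $\mu$ and $\nu$ on the span
of the corresponding eigenvectors. They are log-concave and
\begin{equation}
\label{cross}
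-\int g\log f\leq H+h(g).
\end{equation}
Integrating the inequality $f(x/5+4y/5)\geq f(x)^{1/5}f(y)^{4/5}$ in $x$ gives
$\int f^{1/5}\leq 5^k\|f\|_\infty^{-4/5}$. Moreover $\|f\|_\infty\geq e^{-h(f)}\geq(2\pi e)^{-k/2}$. By
Jensen's inequality and \eqref{cross},
\[
h(g)\leq-\frac15\int g\log f+\log\int f^{1/5}\leq\frac{H+h(g)}{5}+k\log 5+\frac{2k}{5}\log(2\pi e).
\]
On the other hand $h(g)\geq-\log\|g\|_\infty\geq\frac12\sum_{j\in J}\log\lambda_j-k\log L$ by Theorem
\ref{slicing}. Together these give $\sum_{j\in J}\log\lambda_j\leq H/2+k\log M$, and the first estimate
follows on taking $J=\{j\colon\lambda_j>M\}$.

For the second, use \eqref{cross} and $\|f\|_\infty\leq L^k$ to get
\[
H\geq-k\log L-\frac12\sum_{j\in J}\log(2\pi e\lambda_j)\geq\frac12\sum_{j\in J}\log\frac{1}{M\lambda_j},
\]
and take $J=\{j\colon M\lambda_j<1\}$.
\end{proof}

Let $\cala$ be the cone of positive semidefinite matrices that commute with $\calg$.

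\begin{lem}
\label{tame}
Let $\nu$ be an invariant log-concave measure with $H=H(\nu|\mu)<\infty$. Then
\[
J_\nu(A)=\log\int e^{-\langle Ax,x\rangle/2}d\nu(x)+2M\tr A
\]
attains its minimum on $\cala$, and this minimum is at least $-H/2$. If $A$ is a minimizer, then the
probability measure $\tilde\nu$ proportional to $e^{-\langle Ax,x\rangle/2}\nu$ satisfies
\[
\Cov(\tilde\nu)\leq 4MI\qquad\mbox{and}\qquad H(\tilde\nu|\nu)\leq H/2.
\]
\end{lem}

\begin{proof}
Let $Y$ have law $\nu$ and covariance $\Sigma$. Fix $A\in\cala$ and put $B=A^{1/2}$ and $S=B\Sigma B$. The
function $g(z)=\Ex\exp(-|B(Y-z)|^2/2)$ is invariant, and it is log-concave by Pr\'ekopa's theorem. So
$g(0)\geq g(z)$ for all $z$.

Let $Z=BY+G$, let $\nu_Z$ be the conditional law of $Y$ given $Z$, and put $\hat Y=\Ex(Y|Z)$. The Gibbs
inequality for $\nu_Z$ and $\nu$ gives
\[
\log g(0)\geq\Ex\log g(\hat Y)\geq-\frac12\Ex|B(Y-\hat Y)|^2-\Ex H(\nu_Z|\nu).
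\]
The last term is the mutual information of $Y$ and $Z$, so
\[
\Ex H(\nu_Z|\nu)=h(Z)-h(G)\leq\frac12\log\det(I+S).
\]
Comparing $B\hat Y$ with the linear estimator $S(I+S)^{-1}Z$ of $BY$ we also get
\[
\Ex|B(Y-\hat Y)|^2\leq\tr\big(S(I+S)^{-1}\big)\leq\log\det(I+S).
\]
Hence $\log g(0)\geq-\log\det(I+S)$.

Let $D$ have the same eigenvectors as $\Sigma$ and eigenvalues $\max\{\lambda_j/M,1\}$. Then $\Sigma\leq MD$
and $D^{-1}\leq I$, so
\[
\det(I+S)\leq\det(I+MBDB)=\det D\,\det(D^{-1}+MA)\leq e^{M\tr A}\det D.
\]
By Lemma \ref{spectrum}, $\log\det D\leq H/2$. Therefore $J_\nu(A)\geq M\tr A-H/2$, which proves the first
assertion.

Now let $A$ be a minimizer. The measure $\tilde\nu$ is invariant, so it is centered and its covariance
$\tilde\Sigma$ commutes with $\calg$. The derivative of $J_\nu$ at $A$ in a direction $P$ equals
$2M\tr P-\frac12\tr(P\tilde\Sigma)$. It is nonnegative when $P\in\cala$ is the projection onto the top
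eigenspace of $\tilde\Sigma$, so $\tilde\Sigma\leq 4MI$. It vanishes for $P=A$, so
\[
H(\tilde\nu|\nu)=-\frac12\tr(A\tilde\Sigma)-\log\int e^{-\langle Ax,x\rangle/2}d\nu=-J_\nu(A)\leq \frac H2.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{invariant}]
For $s\geq 0$ and $A\in\cala$ define
\[
\Psi(s,A)=\log\int e^{-sF(x)-\langle Ax,x\rangle/2}d\mu(x)+2M\tr A,
\]
and put $\phi(s)=\Psi(s,0)$ and $\psi(s)=\inf_{A\in\cala}\Psi(s,A)$. Since $F\geq F(0)$, we have
$0\leq\phi(s)\leq-sF(0)$. The measure $\nu_s=e^{-sF-\phi(s)}\mu$ is invariant and log-concave, with
$H(\nu_s|\mu)=s\phi'(s)-\phi(s)$, and $\Psi(s,A)=\phi(s)+J_{\nu_s}(A)$. By Lemma \ref{tame} the infimum
defining $\psi(s)$ is attained at some $A_s$, and
\begin{equation}
\label{sandwich}
\phi(s)-\frac12\big(s\phi'(s)-\phi(s)\big)\leq\psi(s)\leq\phi(s).
\end{equation}
As $\phi(0)=\phi'(0)=0$, this shows that $\psi(s)=O(s^2)$ for $s\to0$. Moreover $\Psi$ is jointly convex, so
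$\psi$ is convex and hence continuous on $[0,\infty)$.

The derivative $\partial_s^2\Psi(s,A_s)$ is the variance of $F$ under the log-concave measure $\tilde\nu_s$,
whose covariance is at most $4MI$. By Theorem \ref{kls} it does not exceed $4KM$. Since
$\psi\leq\Psi(\cdot,A_s)$ with equality at $s$, we get for every $s>0$
\[
\limsup_{r\to0}\frac{\psi(s+r)+\psi(s-r)-2\psi(s)}{r^2}\leq 4KM.
\]
Thus the continuous function $\psi(s)-2KMs^2$ is concave. It vanishes at $0$ together with its right
derivative, so $\psi(s)\leq 2KMs^2$.

Now \eqref{sandwich} gives $3\phi(s)-s\phi'(s)\leq 4KMs^2$, that is,
\[
\Big(\frac{\phi(s)}{s^3}\Big)'\geq-\frac{4KM}{s^2}.
\]
We integrate from $s$ to $\infty$. Since $\phi$ grows at most linearly, this yields $\phi(s)\leq 4KMs^2$.
\end{proof}

\begin{proof}[Proof of \eqref{deviation}]
After passing to the span of the support and applying a linear map, we may assume that $X$ is isotropic.
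The norm is then $\sigma$-Lipschitz. Apply Theorem \ref{invariant} with $\calg=\{I,-I\}$ and
$F(x)=(\|x\|-m)/\sigma$, and use Chebyshev's inequality.
\end{proof}

\section{General case}

We now remove the symmetry assumption. The result is a quadratic transportation inequality for the
barycentric cost of Gozlan, Roberto, Samson and Tetali \cite{GRST}, valid after recentering. A different,
conditional recentering was used for log-concave measures by Cordero-Erausquin and Gozlan \cite{CG}.

For square integrable vectors $\Theta$ and $Y$ in $\er^n$, let
\[
\calw(\Theta,Y)=\sup\Ex\langle\Theta,Y\rangle,
\]
where the supremum is taken over all couplings of their laws. This quantity is continuous with respect to
the quadratic Wasserstein distance $W_2$. Indeed, by gluing couplings,
\begin{equation}
\label{continuity}
|\calw(\Theta,Y)-\calw(\Theta,Y')|\leq(\Ex|\Theta|^2)^{1/2}\,W_2(Y,Y').
\end{equation}

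\begin{thm}
\label{transport}
Let $X$ be an isotropic log-concave vector with law $\mu$. Let $Y$ be any square integrable vector whose law
$\nu$ satisfies $H=H(\nu|\mu)<\infty$. Then for every square integrable $\Theta$,
\begin{equation}
\label{correlation}
\calw(\Theta,X)\leq\calw(\Theta,Y-\Ex Y)+C\big(H\,\Ex|\Theta|^2\big)^{1/2}.
\end{equation}
Moreover, there is a coupling of $X$ and $Y$ such that
\begin{equation}
\label{coupling}
\Ex\big|X-\Ex(Y-\Ex Y\,|\,X)\big|^2\leq CH.
\end{equation}
\end{thm}

\begin{proof}
As in Gozlan's work \cite{Go}, we pass from concentration to transport by means of many independent copies.
The symmetry that we need comes from subtracting their empirical mean.

For $N\geq2$ let $E_N=\{z\in(\er^n)^N\colon z_1+\ldots+z_N=0\}$. The permutations of the $N$ blocks act
orthogonally on $E_N$, and $0$ is their only common fixed vector. Let $\mu_N$ and $\nu_N$ be the orthogonal
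projections of $\mu^{\otimes N}$ and $\nu^{\otimes N}$ onto $E_N$. Then $\mu_N$ is invariant, log-concave and
isotropic on $E_N$, and $H(\nu_N|\mu_N)\leq NH$.

Choose points $\theta_1,\theta_2,\ldots$ whose empirical measures converge in $W_2$ to the law of $\Theta$,
and define
\[
F_N(z)=\max_{\pi}\frac1N\sum_{j=1}^N\langle\theta_{\pi(j)},z_j\rangle,
\]
where $\pi$ runs over all permutations. This function is convex and invariant, and its Lipschitz constant
is at most $\ell_N=N^{-1}(\sum_{j\leq N}|\theta_j|^2)^{1/2}$. By Theorem \ref{invariant} and the Gibbs
inequality,
\[
\int F_N\,d\mu_N-\int F_N\,d\nu_N\leq\inf_{s>0}\frac{NH+Cs^2\ell_N^2}{s}
\leq C\Big(\frac HN\sum_{j=1}^N|\theta_j|^2\Big)^{1/2}.
\]
By Birkhoff's theorem, $F_N(z)$ is the value of $\calw$ at the empirical measures of $(\theta_j)_{j\leq N}$
and $(z_j)_{j\leq N}$. Under $\nu_N$ we have $z_j=Y_j-N^{-1}\sum_iY_i$, where the $Y_j$ are independent
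copies of $Y$. So the expected $W_2$ distance from the empirical measure of $(z_j)$ to the law of $Y-\Ex Y$
tends to $0$. By \eqref{continuity}, $\int F_N\,d\nu_N\to\calw(\Theta,Y-\Ex Y)$. In the same way
$\int F_N\,d\mu_N\to\calw(\Theta,X)$, and \eqref{correlation} follows.

Let $\calc\subset L_2(\mu;\er^n)$ consist of the functions $x\mapsto\Ex(Y-\Ex Y|X=x)$ obtained from all
couplings of $X$ and $Y$. This set is convex. For $\vartheta\in L_2(\mu;\er^n)$, every coupling of
$\vartheta(X)$ and $Y$ extends to a coupling of $X$ and $Y$. Hence the support function of $\calc$ at
$\vartheta$ equals $\calw(\vartheta(X),Y-\Ex Y)$. Also
$\Ex\langle\vartheta(X),X\rangle\leq\calw(\vartheta(X),X)$. By \eqref{correlation} and the Hahn--Banach
theorem, the distance from the identity map to $\calc$ is at most $C\sqrt H$. This proves \eqref{coupling}
for $H>0$. For $H=0$ take $Y=X$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{convex}]
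We may assume that $s=1$. Put $\tilde F(x)=F(x)-\Ex F(X)-\langle a,x\rangle$ and
$v=\Ex|\nabla F(X)-a|^2$. Let $Y$ have law proportional to $e^{-\tilde F}\mu$ restricted to the ball
$RB_2^n$, and couple it with $X$ as in \eqref{coupling}. By convexity,
\[
\Ex\tilde F(Y)\geq\Ex\langle\nabla F(X)-a,Y-X\rangle=\Ex\langle\nabla F(X)-a,\Ex(Y-\Ex Y|X)-X\rangle
\geq-C\sqrt{vH}.
\]
Therefore
\[
\log\int_{RB_2^n}e^{-\tilde F}d\mu=-\Ex\tilde F(Y)-H\leq C\sqrt{vH}-H\leq Cv,
\]
and we let $R\to\infty$.
\end{proof}

In terms of weak moments we get the following.

\begin{cor}
\label{weak}
Let $X$ be a centered log-concave vector and $p\geq 2$. Let $F$ be convex and $1$-Lipschitz with respect to
a norm $\|\ \|$ on $\er^n$. Then
\begin{equation}
\label{lowerp}
\|(\Ex F(X)-F(X))_+\|_p\leq C\sqrt p\,\sigma_2+\sigma_p.
\end{equation}
If the norm is Euclidean, then $\|(\Ex F(X)-F(X))_+\|_p\leq C\sigma_p$.
\end{cor}

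\begin{proof}
For \eqref{lowerp} we may assume that $X$ is isotropic. Then $|\nabla F|\leq\sigma_2$ almost everywhere and
$\|a\|_*\leq1$, so it suffices to integrate the tail bound given by Theorem \ref{convex}.

In the Euclidean case let $\lambda_1\geq\lambda_2\geq\ldots$ be the eigenvalues of $\Cov(X)$. Put
$k=\min\{\lfloor p\rfloor,n\}$ and let $P$ be the projection onto the span of the first $k$ eigenvectors.
Since $k\leq p$, \cite[Proposition 2.1]{La} gives $(\Ex|PX|^p)^{1/p}\leq10\sigma_p$. So replacing $X$ by
$X-PX$ changes the left-hand side of \eqref{lowerp} by at most $20\sigma_p$. If $k=n$ we are done.
Otherwise we apply \eqref{lowerp} to $X-PX$, whose weak second moment is
$\lambda_{k+1}^{1/2}\leq(\Ex|PX|^2/k)^{1/2}\leq C\sigma_p/\sqrt p$.
\end{proof}

The next two corollaries show that, on centered convex sets and centered log-concave functions, every
isotropic log-concave measure satisfies the Gaussian functional inequalities up to a constant. We write
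$\mu^+(Q)$ for the right derivative of $t\mapsto\mu(Q+tB_2^n)$ at $0$.

\begin{cor}
Let $X$ be isotropic and log-concave with law $\mu$. Let $Q$ be a convex set with $\mu(Q)=e^{-p}$, where
$0<p<\infty$, and put $b=\Ex(X|X\in Q)$. Then
\[
\Ex\,\mathrm{dist}(X+b,Q)^2\leq Cp.
\]
If $b=0$ and $\mu(Q)\leq1/2$, then $\mu^+(Q)\geq c\mu(Q)\sqrt{\log(1/\mu(Q))}$.
\end{cor}

\begin{proof}
Apply \eqref{coupling} to $\mu$ conditioned on $Q$, and note that $\Ex(Y|X)$ lies in the closure of $Q$. If
$b=0$, it follows that $\mu(Q+C\sqrt pB_2^n)\geq3/4$. The function $t\mapsto\log\mu(Q+tB_2^n)$ is concave,
so for $p\geq\log2$ its derivative at $0$ is at least $(p-\log\frac43)/(C\sqrt p)\geq c\sqrt p$.
\end{proof}

\begin{cor}
Let $\mu$ be isotropic and log-concave. Let $\nu=e^{-F}\mu$ be a probability measure with barycenter $0$,
where $F\colon\er^n\to\er$ is convex and $\mu$-integrable. Then
\[
H(\nu|\mu)\leq C\int|\nabla F|^2d\nu.
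\]
\end{cor}

\begin{proof}
Let $X$ and $Y$ have laws $\mu$ and $\nu$ and be optimally coupled for $W_2$. Put
$H=H(\nu|\mu)=-\Ex F(Y)<\infty$ and $\Theta=\nabla F(Y)$. We may assume that $\Theta$ is square integrable.
By displacement convexity \cite{Mc}, the law of $Y_s=Y+s(X-Y)$ has relative entropy at most $(1-s)H$ with
respect to $\mu$. By the Gibbs inequality this entropy is at least $-\Ex F(Y_s)$. So
$sH\leq\Ex F(Y_s)-\Ex F(Y)$, and letting $s\to0$ gives $H\leq\Ex\langle\Theta,X-Y\rangle$. Since $F$ is
convex, $\Ex\langle\Theta,Y\rangle=\calw(\Theta,Y)$. Hence $H\leq C(H\,\Ex|\Theta|^2)^{1/2}$ by
\eqref{correlation}.
\end{proof}

\section{Negative moments}

Estimate \eqref{deviation} does not improve as the ball shrinks, so it says nothing about negative moments.
In the Gaussian case the improvement comes from the (B)-theorem. We use instead the following lower bound
for $\calw$.

\begin{prop}
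\label{lower}
Let $X$ and $Y$ be isotropic log-concave vectors in $\er^n$ and let $w\colon\er^n\to\er^n$ be
$1$-Lipschitz. Then
\[
\calw(w(X),Y)\geq c\,\Var(w(X)).
\]
\end{prop}

\begin{proof}
We first represent both vectors as random contractions of Gaussian vectors. Theorem \ref{caff} applies to
the conditional law of $X$ given $X+G$. Hence $w(X)$ has the law of $W(\Gamma)$, where $\Gamma$ is a standard
Gaussian vector and $W$ is a random $1$-Lipschitz map independent of $\Gamma$. By Lemma \ref{observe},
\begin{equation}
\label{condvar}
\Ex\,\Var(W(\Gamma)\,|\,W)\geq\kappa\,\Var(w(X)).
\end{equation}
In the same way $Y$ has the law of $T(\Gamma')$, where $\Gamma'$ is standard Gaussian and $T$ is an
independent random map with $0\leq\nabla T\leq I$. The deterministic map $\bar T(x)=\Ex T(x)$ is
$1$-Lipschitz and $\Ex\bar T(\Gamma')=0$. By the Gaussian Poincar\'e inequality and Lemma \ref{observe},
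\[
D:=\Ex\nabla\bar T(\Gamma')\geq\Ex\big(\nabla T(\Gamma')^2\big)\geq\Ex\,\Cov(T(\Gamma')\,|\,T)\geq\kappa I.
\]
We will take $T$ independent of all other variables. It is therefore enough to construct a standard
Gaussian $\Gamma'$ with $\Ex\langle W(\Gamma),\bar T(\Gamma')\rangle\geq c\,\Var(w(X))$. We assume that this
variance is positive.

Next we choose a scale at which $W$ has a large linear part. For $0<s\leq1$ write
$\Gamma=\sqrt{1-s}\,G_0+\sqrt s\,G_1$, let $\calf$ be the $\sigma$-field generated by $W$ and $G_0$, and put
\[
R=\Ex(\nabla W(\Gamma)\,|\,\calf),\qquad v(s)=\Ex\,\Var(W(\Gamma)\,|\,\calf).
\]
The matrix $R$ has operator norm at most $1$. If $a_k$ is the expected squared norm of the $k$-th Hermite
component of $W$, then
\[
v(s)=\sum_{k\geq1}a_k\big(1-(1-s)^k\big),\qquad \Ex|R|_{\HS}^2=\sum_{k\geq1}ka_k(1-s)^{k-1}=v'(s).
\]
In particular $v(s)\leq ns$, so $v(s)/\sqrt s$ attains its maximum on $(0,1]$. Fix a maximizer $s$. The left
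derivative of $v(s)/\sqrt s$ is nonnegative there, hence
\begin{equation}
\label{scale}
\sqrt s\,v(1)\leq v(s)\leq 2sv'(s).
\end{equation}

For $0<\delta\leq1$ define
\[
\Gamma'=\delta RG_1+(I-\delta^2RR^T)^{1/2}G_2.
\]
Conditionally on $\calf$, this is a standard Gaussian vector. Still conditionally on $\calf$, let
$b_\delta(G_1)$ be the average of $\bar T(\Gamma')$ over $G_2$. The map $b_1$ has Gaussian mean $0$, its first
Hermite component is $g\mapsto DRg$, and $|\nabla b_1|_{\HS}\leq|R|_{\HS}$. So its Gaussian $L_2$-norm is at
most $|R|_{\HS}$. Comparing covariances shows that $b_\delta(g)$ is the average of
$b_1(\delta g+\sqrt{1-\delta^2}\,G_3)$ over $G_3$. Thus the $k$-th Hermite component of $b_\delta$ is $\delta^k$
times that of $b_1$. Finally, as a function of $G_1$, the vector $W(\Gamma)$ has first Hermite component
$\sqrt s\,RG_1$. By the orthogonality of Hermite components,
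\[
\Ex\big(\langle W(\Gamma),\bar T(\Gamma')\rangle\,\big|\,\calf\big)\geq
\delta\sqrt s\,\tr(R^TDR)-\delta^2|R|_{\HS}\,\Var(W(\Gamma)\,|\,\calf)^{1/2}.
\]
Taking expectations and using \eqref{scale}, we get for $\delta=\kappa/3$
\begin{align*}
\Ex\langle W(\Gamma),\bar T(\Gamma')\rangle
&\geq\delta\kappa\sqrt s\,v'(s)-\delta^2\sqrt{v'(s)v(s)}
\\
&\geq(\delta\kappa-\sqrt2\,\delta^2)\sqrt s\,v'(s)\geq\frac{\kappa^2}{12}\,v(1).
\end{align*}
Since $v(1)$ is the left-hand side of \eqref{condvar}, the proof is complete.
\end{proof}

\begin{proof}[Proof of \eqref{smallball}]
We may assume that $X$ is isotropic, with law $\mu$, and that $\sigma=1$. Then the dual unit ball $B_*$ is
contained in $B_2^n$. Put
\[
H=-\log\Pr(\|X\|\leq\ve m),\qquad\Lambda=H/m^2.
\]
We have to show that $\log(1/\ve)\leq C\Lambda$. By \eqref{deviation}, $\Lambda\geq c$, so we may assume that
$\ve\leq1/4$.

We first construct a contraction that has large variance and takes values in a multiple of $B_*$. For $t>0$
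let $w_t(x)$ be the point of $tB_*$ nearest to $x$. The map $w_t$ is odd and $1$-Lipschitz, and
$|w_t(x)|^2\leq\langle w_t(x),x\rangle\leq t\|x\|$. Hence
\[
N(t):=\Ex|w_t(X)|^2\leq\min\{t^2,tm\}.
\]
Consider the even convex function
\[
F_t(x)=\max_{\theta\in B_*}\big(\langle\theta,x\rangle-t|\theta|^2/2\big)\leq\|x\|.
\]
The maximum is attained only at $\theta=w_t(x)/t$. So $\nabla F_t=w_t/t$ and
$\partial_tF_t=-|w_t|^2/(2t^2)$, which gives
\begin{equation}
\label{moreau}
m-\Ex F_t(X)=\int_0^t\frac{N(r)}{2r^2}\,dr.
\end{equation}
Theorem \ref{convex} applies to $F_t$ with $a=0$ and $\Ex|\nabla F_t(X)|^2\leq m/t$. If $\Ex F_t(X)>m/2$, it
yields
\[
e^{-H}\leq\Pr\big(F_t(X)\leq\Ex F_t(X)-m/4\big)\leq e^{-ctm}.
\]
Consequently $\Ex F_{t_1}(X)\leq m/2$ for $t_1=C\Lambda m$ with $C$ large enough. By \eqref{moreau} and the
bound $N(r)\leq r^2$, we have $t_1\geq m$ and
\[
\int_{m/2}^{t_1}\frac{N(r)}{2r^2}\,dr\geq\frac m4>\int_{m/2}^\infty\frac{m^{3/2}r^{1/2}}{12r^2}\,dr.
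\]
So there is $t\in[m/2,t_1]$ with $N(t)\geq m^{3/2}t^{1/2}/6$. We fix it and write $w=w_t$ and $N=N(t)$. Then
\begin{equation}
\label{goodt}
N\geq\frac{m^2}{9}\qquad\mbox{and}\qquad\frac{N}{tm}\geq\frac{c}{\sqrt\Lambda}.
\end{equation}

Now let $\nu$ be $\mu$ conditioned on $\{\|x\|\leq\ve m\}$. Let $Y$ have the law $\tilde\nu$ given by Lemma
\ref{tame} for $\calg=\{I,-I\}$. Then $Y$ is symmetric and log-concave, $\|Y\|\leq\ve m$, and its covariance
satisfies $\Sigma\leq4MI$. Moreover $H(\tilde\nu|\mu)=H(\tilde\nu|\nu)+H\leq3H/2$. By the second part of Lemma
\ref{spectrum}, at most $N/(2K)$ eigenvalues of $\Sigma$ are smaller than
\[
\rho=M^{-1}\exp(-6KH/N).
\]
Theorem \ref{kls} gives $\Cov(w(X))\leq KI$, so the corresponding eigenvectors carry at most half of
$N=\Var(w(X))$. Thus $\Var(\Sigma^{1/2}w(X))\geq\rho N/2$. We apply Proposition \ref{lower} to the
$1$-Lipschitz map $(4M)^{-1/2}\Sigma^{1/2}w$ and the isotropic vector $\Sigma^{-1/2}Y$, and obtain
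\[
\calw(w(X),Y)=\calw(\Sigma^{1/2}w(X),\Sigma^{-1/2}Y)\geq c\rho N.
\]
On the other hand $w(X)\in tB_*$, so $\calw(w(X),Y)\leq t\ve m$. By \eqref{goodt},
\[
\ve\geq\frac{c\rho N}{tm}\geq\frac{c}{\sqrt\Lambda}\,e^{-54K\Lambda}.
\]
As $\Lambda\geq c$, this gives $\log(1/\ve)\leq C\Lambda$.
\end{proof}

\begin{proof}[Proof of \eqref{negative}]
By \eqref{deviation} and \eqref{smallball}, with $k=cm^2/\sigma^2$,
\[
\Pr\big(\log(m/\|X\|)\geq u\big)\leq e^{-k\min\{u^2,u\}}\quad\mbox{for }u\geq0.
\]
If $p>k/2$, the right-hand side of \eqref{negative} is negative for large enough $C$. So let
$1\leq p\leq k/2$. For $u\geq2p/k$ we have $pu\leq\frac k2\min\{u^2,u\}$, hence
\begin{align*}
\Ex\Big(\frac{m}{\|X\|}\Big)^p&\leq e^{2p^2/k}+p\int_0^\infty e^{-k\min\{u^2,u\}/2}\,du
\\
&\leq e^{2p^2/k}+\frac{Cp}{\sqrt k}\leq\exp\big(Cp\sqrt{p/k}\big).
\end{align*}
Therefore $(\Ex\|X\|^{-p})^{-1/p}\geq m(1-C\sqrt{p/k})\geq m-C\sqrt p\,\sigma$.
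\end{proof}

By symmetrization, the small ball estimate extends to all log-concave vectors and to balls with any center.

\begin{cor}
Let $X$ be a nonzero centered log-concave vector in $(\er^n,\|\ \|)$, and put $m=\Ex\|X\|$ and
$\sigma=\sigma_2$. Then
\[
\sup_{z\in\er^n}\Pr(\|X-z\|\leq\ve m)\leq\ve^{cm^2/\sigma^2}\quad\mbox{for }0<\ve\leq1/4.
\]
\end{cor}

\begin{proof}
Let $X'$ be an independent copy of $X$. The vector $X-X'$ is symmetric and log-concave, its weak second
moment is $\sqrt2\,\sigma$, and $\Ex\|X-X'\|\geq m$. By \eqref{smallball},
\[
\Pr(\|X-z\|\leq\ve m)^2\leq\Pr(\|X-X'\|\leq2\ve m)\leq(2\ve)^{cm^2/\sigma^2},
\]
and $2\ve\leq\sqrt\ve$.
\end{proof}

\end{document}
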